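\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\coNPpoly}{\mbox{\rm co-NP/poly}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}

\title{Tractable Logic Systems and\\ Poly-Space Model-Equivalence Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether propositional logic can be compiled into the usual
tractable logic systems if its models may be renamed. As in a poly-space
model-equivalent reduction, the renaming is a bijection computed in
polynomial time from the model and the source formula. Assuming
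$\NP\not\subseteq\Ppoly$, we show that no polynomial-size compilation
exists into DNNF, into disjunctions of renamable Horn formulas, or into
any finite constraint language over a finite domain that is not
NP-complete. Assuming $\NP\not\subseteq\coNPpoly$, every such compilation
of 3CNF formulas of size $s$ has size at least $2^{s^{1-\varepsilon}}$
infinitely often, for every $\varepsilon>0$. The first assumption also
gives a dichotomy for Boolean constraint languages. Finally, the method
closes a gap in a separation theorem of Shen and Zhao for minimal models.
\end{abstract}

\section{Introduction}

A model-equivalent reduction \cite{zhkb,shzh} translates a formula $t$ of
one logic system into a formula $f(t)$ of another. It also provides a
poly-time function $g(t,w)$ that maps the models $w$ of $t$ bijectively to
the models of $f(t)$. Propositional logic (PF) and 3CNF are equally
expressive under these reductions, and Shen and Zhao \cite{shzh} studied
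the NP-systems above them. We look at the systems below them, such as:

\begin{itemize}
\item 2CNF, Horn and renamable Horn formulas, and systems of linear
equations,
\item DNF, ordered binary decision diagrams (OBDD), and the decomposable
negation normal forms (DNNF) which generalize both \cite{dama},
\item $\CSP(\Gamma)$, the conjunctions of constraints from a tractable
constraint language $\Gamma$.
\end{itemize}

A poly-time reduction from PF to any of these gives $\mathrm{P}=\NP$. In a
\emph{poly-space} reduction, however, $f$ can decide satisfiability by
itself, and this argument disappears. Such a reduction is a knowledge
compilation in which the models may be renamed. The following is known
about compilation:

\begin{itemize}
\item Without renaming, CNF has no polynomial-size compilation into a
language with poly-time clausal entailment unless $\NP\subseteq\Ppoly$
\cite{seka}. For DNNF there is an unconditional lower bound
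$2^{\Omega(n)}$ \cite{bcms}.
\item There are lower bounds for OBDDs after a \emph{linear}
transformation of the variables \cite{siel}.
\item The model-preserving reductions of \cite{cdls} allow general maps on
interpretations. These need not be bijections between models, and they
compare systems only by the cost of model checking, which is low for PF
and for all the systems above.
\item General renamings do defeat lower bounds. Linear equations can
require exponential DNNFs (see e.g.\ \cite{meng}), but after renaming they
have small DNFs. If $\#\mathrm{P}\subseteq\mathrm{FP}$, then so does every
propositional formula (Proposition~\ref{p-rank}).
\end{itemize}

This leads to our question: \emph{can PF be poly-space model-equivalently
reduced to one of the tractable systems above?} A renaming need not turn
clauses into clauses, and it sees $t$, so it can undo any visible
structure that makes $t$ hard. The known arguments therefore do not apply.

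We show that the answer is no if $\NP\not\subseteq\Ppoly$. If
$\NP\not\subseteq\coNPpoly$, then $f(t)$ has size at least
$2^{|t|^{1-\varepsilon}}$ for infinitely many $t$, whatever the polynomial
running time of $g$ and even for non-computable $f$. This is nearly
optimal, since the models can always be listed. Both bounds come from one
structural theorem. Under the respective assumption, every renaming sends
the many models of some formula to a set in which no element is a
coordinatewise function of a few others. The hard formula depends on $g$.
As in the definition in \cite{shzh}, $g$ reads $t$ and $w$ but not $f(t)$,
and our proofs need this.

Section 2 fixes the definitions. Section 3 proves the structural theorem,
the lower bounds and a dichotomy for Boolean constraint languages. Section
4 applies the method to minimal models, where it completes the proof of
Theorem 3 of \cite{shzh}.

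\section{Logic System and Renaming of Models}

Following \cite{shzh}, a \emph{logic system} is a triple $(T,S,R)$. Here
$T$ is a poly-time decidable set of formulas, $S$ is a poly-time decidable
set of interpretations, written over a finite alphabet $\Delta$, and $R$
is the satisfaction relation. We write $\Mod(t)$ for the set of models of
$t$. Every formula comes with a list of its free variables, and its models
are assignments to this list. The size $|t|$ counts these variables and
the symbols of $t$ (the wires, for a circuit), where a variable is one
symbol. We name a system by its formulas when the semantics is the usual
one.

An operation $o:\Delta^k\to\Delta$ is applied to strings of equal length
coordinate by coordinate. It is a \emph{polymorphism} of a set $\Gamma$ of
relations if every relation in $\Gamma$ is closed under $o$.

\vskip 2mm \noindent {\bf Example 1.}
\begin{description}
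\item (1) A DNNF is a circuit of $\wedge$- and $\vee$-gates over literals
and constants, in which the subcircuits entering an $\wedge$-gate have
pairwise disjoint variables. DNFs and OBDDs can be written as DNNFs of
linear size.
\item (2) A CNF is \emph{renamable Horn} if negating some of its variables
makes it Horn. ${\vee}\exists$RH is the class of disjunctions of
existentially quantified renamable Horn formulas.
\item (3) Let $\Gamma$ be a finite set of relations on $\Delta$. Then
$\CSP(\Gamma)$ is the class of conjunctions of $\Gamma$-constraints on
variables. ${\vee}\exists\CSP(\Gamma)$ is the class of disjunctions of
existentially quantified such conjunctions. The model set of each disjunct
is closed under the polymorphisms of $\Gamma$.
\item (4) $\exists$PF is the class of existentially quantified
propositional formulas. MinSat is PF with only the subset-minimal models
counted as models.
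\end{description}

\begin{definition}[\cite{zhkb,shzh}]\label{d-red}
A \emph{model-equivalent translation} from $(T_1,S_1,R_1)$ to
$(T_2,S_2,R_2)$ consists of a function $f:T_1\to T_2$ and a poly-time
function $g:T_1\times S_1\to S_2$ such that, for every $t$, the map
$g(t,\cdot)$ is a bijection from $\Mod(t)$ to $\Mod(f(t))$. We write
$\preceq_{ptime}$ if there is one with $f$ computable in polynomial time,
and $\preceq_{pspace}$ if there is one with $f$ computable in polynomial
space, the output included.
\end{definition}

A tractable model existence problem is no obstacle by itself. Take as
formulas the pairs $(\varphi,w)$, whose models are those of $\varphi$ if
$w$ satisfies $\varphi$, and none otherwise. Then PF is poly-space
reducible to this system. So lower bounds must use the structure of the
target. They must also use a complexity assumption, as the ranking idea of
\cite{gosi} shows.

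\begin{proposition}\label{p-rank}
Suppose that in a Boolean system the number of models of $t$ with a given
prefix is computable in polynomial time. Then the system is
$\preceq_{ptime}$ DNF. This holds for OBDDs and for linear equations over
$\mathbb{F}_2$, and it holds for PF if $\#\mathrm{P}\subseteq\mathrm{FP}$.
\end{proposition}
\begin{proof}
Let $t$ have $n$ variables and $K$ models. Let $g(t,w)$ be the number of
models lexicographically smaller than $w$, written with $n$ bits. This
maps $\Mod(t)$ bijectively to the numbers below $K$, and these are defined
by a DNF with at most $n$ terms.
\end{proof}

\begin{definition}
A \emph{renaming} is a function $g(t,w)$ with values in $\Delta^*$,
computed by polynomial-size circuits (one for each input length), such
that for every 3CNF formula $t$ the strings $g(t,w)$, $w\in\Mod(t)$, are
pairwise different and have the same length. The set of these strings is
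denoted by $g[t]$.
\end{definition}

The function $g$ of any model-equivalent translation from 3CNF to a system
of Example 1 is a renaming.

\begin{definition}
A set $B\subseteq\Delta^\lambda$ is \emph{$k$-free} if for every operation
$o:\Delta^k\to\Delta$ and all $b_1,\dots,b_k\in B$,
\[ o(b_1,\dots,b_k)\in B\quad\Longrightarrow\quad
   o(b_1,\dots,b_k)\in\{b_1,\dots,b_k\}. \]
\end{definition}

A $k$-free set is also $j$-free for $1\le j\le k$, since an operation may
ignore arguments.

\section{Tractable Logic System}

Our structural theorem is the following.

\begin{theorem}\label{t-free}
Let $g$ be a renaming and let $k\ge1$.
\begin{description}
\item (1) Suppose $\NP\not\subseteq\Ppoly$. Then for every $d\ge1$ there
are infinitely many 3CNF formulas $t$ with at least $|t|^d$ models such
that $g[t]$ is $k$-free.
\item (2) Suppose $\NP\not\subseteq\coNPpoly$. Then for every
$0<\varepsilon<1$ there are infinitely many 3CNF formulas $t$ with at
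least $2^{|t|^{1-\varepsilon}}$ models such that $g[t]$ is $k$-free.
\end{description}
\end{theorem}

For a constant operation, the theorem says that $g$ cannot always single
out one model by giving it a special name. It is thus a relative of the
theorems against selecting a unique solution \cite{hnos,dkmw} (see also
\cite{bend}), which likewise place a hard instance among instances with
known solutions. Hiding a random choice from a reduction is an idea used
by Agrawal \cite{agra}. Our minimax step is in the manner of Drucker
\cite{druc}, and we use a code as a design in the sense of \cite{niwi}.

The plan is as follows. We build a formula whose models form a sparse
random subset of a large set of candidates. The renaming cannot tell it
from a formula for which all candidates are models. For the latter formula
$g$ is injective on the candidates and knows nothing about the subset, so
the subset is mapped to a free set.

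Let $F_n$ be the set of 3CNF formulas over $n$ fixed variables. We code
them by strings of length $N(n)$, with one bit for each possible clause,
so $n\le N(n)=O(n^3)$. Let $Z_n\subseteq F_n$ consist of the formulas with
zero models, and $U_n\subseteq F_n$ of those with a unique model.

\begin{lemma}\label{l-hide}
\begin{description}
\item (1) Suppose $\NP\not\subseteq\Ppoly$. Then for every $c$ there are
infinitely many $n$ for which there are distributions $\cZ$ on $Z_n$ and
$\cU$ on $U_n$ such that every deterministic circuit $C$ of size at most
$n^c$ satisfies
\[ \Pr_{\varphi\sim\cZ}[C\mbox{ accepts }\varphi]\ \le\
   \Pr_{\psi\sim\cU}[C\mbox{ accepts }\psi]+n^{-c}. \]
\item (2) Suppose $\NP\not\subseteq\coNPpoly$. Then the same holds for
non-deterministic circuits.
\end{description}
\end{lemma}
\begin{proof}
Assume that the claim fails for some $c$ and all large $n$. Consider the
finite zero-sum game in which one player chooses
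$(\varphi,\psi)\in Z_n\times U_n$, and the other chooses $C$ and gains
$C(\varphi)-C(\psi)$. A mixed strategy of the first player matters only
through its two marginals. By assumption, each such strategy has a reply
gaining more than $n^{-c}$. By the minimax theorem there is a distribution
on circuits whose acceptance probability $\mu$ satisfies
\[ \min_{\varphi\in Z_n}\mu(\varphi)-\max_{\psi\in U_n}\mu(\psi)>n^{-c}. \]
By Hoeffding's inequality, some sample of $O(N(n)n^{2c})$ circuits
estimates $\mu$ within $n^{-c}/3$ on all of $F_n$. A threshold gate over
this sample gives a polynomial-size circuit $D_n$ which accepts all of
$Z_n$ and rejects all of $U_n$. The threshold is monotone, so in case (2)
$D_n$ is again a non-deterministic circuit.

By the Valiant--Vazirani theorem \cite{vava}, there is a randomized
poly-time map from formulas $\chi$ of length $s$ to $F_n$, for some
polynomial $n=n(s)\ge s$, with the following property. An unsatisfiable
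$\chi$ is always mapped into $Z_n$, and a satisfiable $\chi$ is mapped
into $U_n$ with probability at least $1/\mathrm{poly}(s)$. Fix
polynomially many random strings so that each satisfiable $\chi$ is mapped
into $U_n$ by at least one of them. Then $\chi$ is unsatisfiable if and
only if $D_n$ accepts all its images. This gives $\NP\subseteq\Ppoly$ in
case (1) and $\NP\subseteq\coNPpoly$ in case (2).
\end{proof}

We use the lemma in the following form.
\begin{itemize}
\item[$(*)$] Let a circuit of size at most $n^c$, of the respective kind,
read at most $n^{c-1}$ independent formulas, each drawn from $\cZ$ or
$\cU$. Switching any of them from $\cZ$ to $\cU$ lowers its acceptance
probability by at most $1/n$ in total.
\end{itemize}
To see this, switch one formula at a time and apply Lemma~\ref{l-hide} to
every fixing of the others.

\begin{lemma}\label{l-code}
Fix $r\ge2$ and let $Q=\{0,1\}^{2r^2}$. For all $m<\ell$ there is an
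$\mathbb{F}_2$-linear map $E:\{0,1\}^m\to Q^\ell$, with circuits of size
$\ell(\log\ell)^{O(1)}$, such that for $x\ne x'$ the words $E(x)$ and
$E(x')$ agree in at most $\ell/r^2$ positions.
\end{lemma}
\begin{proof}
This is the Gilbert--Varshamov argument. Let $E$ be a random binary
Toeplitz matrix with $2r^2\ell$ rows and $m$ columns. For $x\neq0$ the
word $E(x)$ is uniform, so it has at least $\ell/r^2$ zero symbols with
probability at most $2^\ell\cdot2^{-2\ell}$. Since $2^{m-\ell}<1$, some
$E$ works. Multiplication by a Toeplitz matrix is a polynomial
multiplication, which has circuits of the stated size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-free}]
Let $m=\lceil 4d\log_2 n\rceil$ in case (1). Let $m=n^e$ with
$e=\lceil4/\varepsilon\rceil$ in case (2). Put $\ell=4km$, and take $E$
from Lemma~\ref{l-code} with $r=k+1$. We take a large $n$ and
distributions $\cZ,\cU$ from Lemma~\ref{l-hide}, for a constant $c$
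specified below.

\vskip 1mm\noindent\emph{The formulas.}
A \emph{cell} is a pair $(i,a)\in\{1,\dots,\ell\}\times Q$. The cells of
$x\in\{0,1\}^m$ are the $\ell$ pairs $(i,E(x)_i)$. A \emph{table} $\Phi$
has two formulas $\varphi_{i,a,0},\varphi_{i,a,1}\in F_n$ for each cell.
Consider the circuit with inputs $x\in\{0,1\}^m$, $v\in\{0,1\}^\ell$ and
$y_1,\dots,y_\ell\in\{0,1\}^n$ which checks that
\[ y_i\mbox{ satisfies }\varphi_{i,E(x)_i,v_i}\qquad
   \mbox{for }i=1,\dots,\ell. \]
Let $t_\Phi$ be its usual 3CNF translation, with one variable for each
gate. A model of $t_\Phi$ is an accepted input together with the gate
values that it determines. Given the circuit for $E$, the formula $t_\Phi$
is computable from $\Phi$ in polynomial time. Since $Q$ has constant size,
\[ |t_\Phi|\le\ell(\log\ell)^{O(1)}+O(\ell n^3). \]
For large $n$ this is at most $n^4$ in case (1) and at most $n^{e+4}$ in
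case (2). Hence $2^m\ge|t_\Phi|^d$ in case (1), and
$m\ge|t_\Phi|^{1-\varepsilon}$ in case (2). So it suffices to find $\Phi$
such that $t_\Phi$ has $2^m$ models and $g[t_\Phi]$ is $k$-free.

A \emph{key} is a function $h$ from cells to $\{0,1\}$. The formulas
$\varphi_{i,a,h(i,a)}$ are \emph{selected} by $h$. A model \emph{follows}
$h$ if $v_i=h(i,E(x)_i)$ for all $i$. If all selected formulas lie in
$U_n$, then for each $x$ exactly one model with this $x$-part follows $h$.
We denote it by $w(x)$. In this situation we call $(\Phi,h)$ \emph{bad} if
there are $j\in\{1,\dots,k\}$, an operation $o:\Delta^j\to\Delta$ and
pairwise different $x_0,\dots,x_j$ such that the models $w_s=w(x_s)$
satisfy
\begin{equation}\label{e-rel}
 g(t_\Phi,w_0)=o\bigl(g(t_\Phi,w_1),\dots,g(t_\Phi,w_j)\bigr).
\end{equation}
We compare two experiments. In both, $h$ is uniform, and given $h$ the
formulas are drawn independently.
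\begin{itemize}
\item In experiment A, all formulas are drawn from $\cU$.
\item In experiment B, the selected formulas are drawn from $\cU$ and the
others from $\cZ$.
\end{itemize}

\noindent\emph{Bad pairs are rare in experiment A.}
Here $\Phi$ is independent of $h$, so fix $\Phi$. The formula $t_\Phi$ has
exactly $2^{m+\ell}$ models, one for each $(x,v)$, and $g(t_\Phi,\cdot)$
is injective on all of them. Therefore, for fixed $j$ and $o$, equation
(\ref{e-rel}) determines $w_0$ from $w_1,\dots,w_j$. So at most
$2^{j(m+\ell)}$ tuples of models satisfy it.

Take such a tuple with pairwise different $x$-parts. Two of these parts
share at most $\ell/r^2$ cells, and there are at most $r^2/2$ pairs.
Together they have at least $(j+1)\ell-\ell/2$ cells. Requiring that all
$j+1$ models follow $h$ prescribes $h$ on each of these cells, or is
contradictory. Let $\kappa$ be the number of pairs $(j,o)$, a constant.
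Then
\[ \Pr_A[\mbox{bad}]\ \le\
 \kappa\max_{1\le j\le k}2^{j(m+\ell)}\,2^{-(j+1)\ell+\ell/2}
 \ =\ \kappa\,2^{km-\ell/2}\ =\ \kappa\,2^{-km}. \]

\noindent\emph{Bad pairs are rare in experiment B.}
The key and the selected formulas have the same distribution in both
experiments. Fix them, and regard badness as a property of the remaining
$\ell|Q|$ formulas. We wire $h$, $E$, the selected formulas and their
unique models into a circuit. This circuit computes $t_\Phi$, $w(x)$ and
$g(t_\Phi,w(x))$ from $x$ and the remaining formulas, and it has size
polynomial in $n$.

In case (1) there are only polynomially many tuples $(x_0,\dots,x_j)$, so
a deterministic polynomial-size circuit decides badness by trying them
all. In case (2) a non-deterministic polynomial-size circuit guesses the
tuple. These size bounds depend only on $g$, $k$ and $d$ or $\varepsilon$.
We choose $c$ so that, for large $n$, they are at most $n^c$ and
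$\ell|Q|\le n^{c-1}$. Applying $(*)$ and averaging over what was fixed, we
obtain
\[ \Pr_B[\mbox{bad}]\le\Pr_A[\mbox{bad}]+1/n<1. \]

Now take an outcome $(\Phi,h)$ of experiment B which is not bad. The
formulas that are not selected are unsatisfiable, so every model of
$t_\Phi$ follows $h$. Thus $t_\Phi$ has exactly the $2^m$ models $w(x)$.
If $g[t_\Phi]$ were not $k$-free, we could identify repeated arguments of
the offending operation and obtain an instance of (\ref{e-rel}) with
pairwise different $x_0,\dots,x_j$. Hence $g[t_\Phi]$ is $k$-free. As $m$
tends to infinity with $n$, we get infinitely many formulas.
\end{proof}

The assumption in Theorem~\ref{t-free}(1) is necessary. If
$\NP\subseteq\Ppoly$, then polynomial-size circuits recognize the
lexicographically least model. Rename this model to $0\cdots0$ and every
other model $w$ to $1w$. For every $t$ with at least two models, the
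constant operation $0$ shows that $g[t]$ is not 1-free.

Next we show that the systems in Example 1(1)--(3), when tractable, can do
little better on a free set than list its elements. The first lemma adapts
an argument for monotone arithmetic circuits \cite{schn,gase}.

\begin{lemma}\label{l-dnnf}
If the model set $B\subseteq\{0,1\}^\lambda$ of a DNNF is 3-free, where
$\lambda\ge1$, then the DNNF has at least $|B|-2\lambda$ wires.
\end{lemma}
\begin{proof}
Suppose $A\times A'\subseteq B$ with respect to some partition of the
variables. If $|A|,|A'|\ge2$, then $B$ contains four different strings one
of which is the exclusive or of the other three. This is impossible, so
$|A|\le1$ or $|A'|\le1$.

We may assume $|B|>2\lambda$. Then $B$ is neither empty nor the whole
cube, so we can remove the constants from the circuit. Next add one gate
$z\vee\neg z$ for each variable $z$. By inserting conjunctions with these
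gates, we make the output mention all variables, and we make all inputs of
each $\vee$-gate mention the same variables. The number of wires entering
$\vee$-gates grows by at most $2\lambda$.

For a gate $\gamma$, let $M(\gamma)$ be its set of models over its own
variables. Let $K(\gamma)$ be the set of assignments $a$ to the other
variables with $M(\gamma)\times\{a\}\subseteq B$. By the first paragraph,
$|M(\gamma)|\ge2$ implies $|K(\gamma)|\le1$.

Given $b\in B$, walk down from the output as long as the current gate has
at least two models. At an $\vee$-gate go to an input satisfied by $b$. At
an $\wedge$-gate go to an input with at least two models; one exists,
since the model set of the gate is the product of those of its inputs.
Both moves preserve the property $b\in M(\gamma)\times K(\gamma)$. A
literal has one model, so the walk ends with a step from an $\vee$-gate
$\gamma$ with $|M(\gamma)|\ge2$ to a gate $\gamma'$ with $|M(\gamma')|=1$.
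Then $b$ is the only element of $M(\gamma')\times K(\gamma)$. So different
elements of $B$ end on different wires entering $\vee$-gates.
\end{proof}

\begin{lemma}\label{l-closed}
Let $B\subseteq\Delta^\lambda$ be $k$-free and let $C\subseteq B$.
\begin{description}
\item (1) Suppose $C$ is closed under a $k$-ary operation $o$ which does
not agree with a projection on any two-element subset of $\Delta$. Then
$|C|\le(\lambda|\Delta|^2+1)^{2^k|\Delta|^2}$.
\item (2) Suppose $\Delta=\{0,1\}$, $k\ge3$, and $C$ is the model set of
an existentially quantified renamable Horn formula. Then
$|C|\le(\lambda+1)^2$.
\end{description}
\end{lemma}
\begin{proof}
(1) We use Natarajan's lemma \cite{nata}: if
$|C|>(\lambda|\Delta|^2+1)^q$, then the restriction of $C$ to some $q$
coordinates contains a product of $q$ two-element sets. Suppose this
happens for $q=2^k|\Delta|^2$. Then $2^k$ of these sets equal the same
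pair $P$. Choose $b_1,\dots,b_k\in C$ whose columns on the corresponding
coordinates list all of $P^k$. Since $o(b_1,\dots,b_k)\in B$, it equals
some $b_i$. So $o$ agrees on $P$ with the $i$-th projection, a
contradiction.

(2) For some string $u$, the set $C\oplus u$ is closed under $\wedge$. If
$C\neq\emptyset$, let $a_0\in C$ be such that $a_0\oplus u$ is the least
element of $C\oplus u$. For $a,b\in C$ the majority operation satisfies
\[ \mathrm{maj}(a_0,a,b)\oplus u=(a\oplus u)\wedge(b\oplus u), \]
so $\mathrm{maj}(a_0,a,b)\in C$. If $|C|>(\lambda+1)^2$, then by the
Sauer--Shelah lemma $C$ takes all eight values on some three coordinates.
Choose $a,b\in C$ such that $a\oplus a_0$ and $b\oplus a_0$ read $110$ and
$101$ there. Then $\mathrm{maj}(a_0,a,b)\oplus a_0$ reads $100$. So
$\mathrm{maj}(a_0,a,b)\notin\{a_0,a,b\}$, which contradicts 3-freeness.
\end{proof}

\begin{theorem}\label{t-main}
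Let $\mathcal{T}$ be DNNF, or ${\vee}\exists$RH, or
${\vee}\exists\CSP(\Gamma)$ for a finite set $\Gamma$ of relations on a
finite domain such that satisfiability for $\CSP(\Gamma)$ is not
NP-complete. Let $(f,g)$ be any model-equivalent translation from 3CNF to
$\mathcal{T}$.
\begin{description}
\item (1) Suppose $\NP\not\subseteq\Ppoly$. Then $|f(t)|$ is not bounded
by a polynomial in $|t|$. In particular,
$\mathrm{PF}\not\preceq_{pspace}\mathcal{T}$.
\item (2) Suppose $\NP\not\subseteq\coNPpoly$. Then for every
$0<\varepsilon<1$ we have $|f(t)|\ge2^{|t|^{1-\varepsilon}}$ for
infinitely many $t$.
\end{description}
\end{theorem}
\begin{proof}
For the third kind of system we use the following theorem
\cite{sigg,kmm} (see \cite{bkw}). If satisfiability for $\CSP(\Gamma)$ is
not NP-complete, then $\Gamma$ has a 4-ary polymorphism $o$ with
\[ o(x,y,z,x)=o(y,x,y,z)\qquad\mbox{for all }x,y,z\in\Delta. \]
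The two sides have different variables in each of the four positions.
Hence $o$ does not agree with a projection on any two-element set.

Let $t$ be a formula for which $g[t]=\Mod(f(t))$ is 4-free. The length
$\lambda$ of its elements is bounded by a fixed polynomial in $|t|$. Apply
Lemma~\ref{l-dnnf} to $f(t)$ if it is a DNNF, and Lemma~\ref{l-closed} to
each disjunct of $f(t)$ otherwise. In all cases we get, for large $|t|$,
\[ |\Mod(t)|\le(|f(t)|+1)\,|t|^a, \]
where $a$ depends only on $g$ and $\mathcal{T}$. Part (1) now follows from
Theorem~\ref{t-free}(1) with $k=4$ and arbitrarily large $d$, since 3CNF
is a subsystem of PF. Part (2) follows from Theorem~\ref{t-free}(2) with
$k=4$ and $\varepsilon/2$ in place of $\varepsilon$.
\end{proof}

In the Boolean case we can classify all constraint languages, including
the NP-complete ones.

\begin{corollary}\label{c-dich}
Suppose $\NP\not\subseteq\Ppoly$. For a finite set $\Gamma$ of Boolean
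relations the following are equivalent:
\begin{description}
\item (1) $\mathrm{PF}\preceq_{pspace}\CSP(\Gamma)$.
\item (2) $\mathrm{PF}\preceq_{ptime}\CSP(\Gamma)$.
\item (3) Every polymorphism of $\Gamma$ is a projection.
\end{description}
\end{corollary}
\begin{proof}
Clearly (2) implies (1). Suppose (1) holds via $(f,g)$, and $\Gamma$ has a
$k$-ary polymorphism which is not a projection. Every $g[t]$ is closed
under it. By Lemma~\ref{l-closed}(1), every $k$-free $g[t]$ has at most
$|t|^{O(1)}$ elements. This contradicts Theorem~\ref{t-free}(1), so (1)
implies (3).

That (3) implies (2) is a known construction (see \cite[Theorem
13]{lano}). Take one variable for each element of $\{0,1\}^7$, and write
the $\Gamma$-constraints saying that an assignment is a 7-ary
polymorphism. The solutions are the seven projections. List the models of
a clause on three variables as the rows of a $7\times3$ matrix. Its
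columns are three different variables of the gadget, and the $i$-th
projection gives them the $i$-th row. So each model of the clause extends
to exactly one solution, and nothing else does. Now replace every clause
of a 3CNF formula by a fresh copy of its gadget, repeating a literal in
shorter clauses. This gives $\mathrm{3CNF}\preceq_{ptime}\CSP(\Gamma)$,
and $\mathrm{PF}\preceq_{ptime}\mathrm{3CNF}$ holds by the translation
with one variable for each gate.
\end{proof}

By Post's classification, (3) says that $\Gamma$ is not Horn, dual Horn,
bijunctive, affine, 0-valid, 1-valid or closed under complementation.

\section{Minimal Model Semantics}

Theorem 3 of \cite{shzh} states that MinSat and $\exists$PF are
incomparable under $\preceq_{pspace}$ if $\NP\not\subseteq\coNPpoly$. Its
proof decides whether $w$ is a model of $t$ by testing whether $g(t,w)$ is
a model of $f(t)$. This step needs $g$ to send non-models to non-models.
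Definition~\ref{d-red} does not require that, and a non-model may receive
the same name as a model. We show that the statement holds nevertheless,
and we add a converse for one direction.

\begin{theorem}\label{t-min}
\begin{description}
\item (1) If $\exists\mathrm{PF}\preceq_{pspace}\mathrm{MinSat}$, then
$\NP\subseteq\coNPpoly$.
\item (2) $\mathrm{MinSat}\preceq_{pspace}\exists\mathrm{PF}$ if and only
if $\NP\subseteq\coNPpoly$.
\end{description}
\end{theorem}
\begin{proof}
(1) As in \cite{shzh}, let $\Psi_n$ be a polynomial-size $\exists$PF
formula whose models are the codes of the satisfiable formulas in $F_n$.
Given a reduction $(f,g)$, a formula $x\in F_n$ is unsatisfiable if and
only if $g(\Psi_n,x)$ is not a minimal model of $f(\Psi_n)$, or
$g(\Psi_n,x)=g(\Psi_n,x')$ for some satisfiable $x'\ne x$. With advice
$f(\Psi_n)$, this is an NP condition.

(2) If $\NP\subseteq\coNPpoly$, then the minimal models of any formula are
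the models of some $\exists$PF formula of polynomial size. The first such
formula can be found in polynomial space, and we take $g(t,w)=w$.

Conversely, suppose that $(f,g)$ is a reduction and
$\NP\not\subseteq\coNPpoly$. Take a large $n$ and $\cZ,\cU$ from
Lemma~\ref{l-hide}(2). The three circuits used below have polynomial size
bounds which depend only on $f$ and $g$, and we choose $c$ so that $(*)$
applies to them. Let $m=N(n)$, so that $x\in\{0,1\}^m$ is itself a formula
in $F_n$. Put $\ell=4m$, and take $E$ from Lemma~\ref{l-code} with $r=2$.
Cells, tables and keys are as before. Write $h[x]\in\{0,1\}^\ell$ for the
string of values of $h$ on the cells of $x$.

\vskip 1mm\noindent\emph{The formulas.}
We identify an assignment with its set of true atoms. Take two atoms for
each bit of $x$, and let $X(x)$ contain the one that matches each bit.
Define $Y(y)$ in the same way for $y\in\{0,1\}^n$, inside a new set $Y$ of
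$2n$ atoms. Take also an atom $z$, and atoms $u_{i,a,0},u_{i,a,1}$ for
each cell. For a table $\Phi$, let $s_\Phi$ be a formula whose classical
models are exactly
\begin{itemize}
\item the \emph{candidates}
$W(x,v)=\{z\}\cup Y\cup X(x)\cup\{u_{i,E(x)_i,v_i}\mid 1\le i\le\ell\}$,
for all $x\in\{0,1\}^m$ and $v\in\{0,1\}^\ell$, and
\item the \emph{blockers} $Y(y)\cup X(x)$, where $y$ satisfies $x$, and
$Y(y)\cup\{u_{i,a,b}\}$, where $y$ satisfies $\varphi_{i,a,b}$.
\end{itemize}
Each bit of $E(x)$ is a parity, so such a formula can be computed from
$\Phi$ and $E$ in polynomial time. All blockers are minimal, and there are
at most $2^n(2^m+2\ell|Q|)$ of them. The candidate $W(x,v)$ is minimal if
and only if $x$ and all the $\varphi_{i,E(x)_i,v_i}$ are unsatisfiable. We
call $g(s_\Phi,w)$ the \emph{name} of $w$, whether or not $w$ is minimal.

\vskip 1mm\noindent\emph{There are many names.}
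Let $I(\Phi,x)$ be the number of different names among the $W(x,v)$,
$v\in\{0,1\}^\ell$. If $x$ and all formulas of $\Phi$ come from $\cZ$,
then all these candidates are minimal, so $I(\Phi,x)=2^\ell$. The set
lower bound protocol \cite{gwsi}, with its coins fixed by advice, gives
polynomial-size non-deterministic circuits for the following task: given a
circuit with $\ell$ inputs, accept if it takes $2^\ell$ values, and reject
if it takes at most $2^{\ell-1}$. Apply this to
$v\mapsto g(s_\Phi,W(x,v))$. By $(*)$, if $x$ and all formulas of $\Phi$
come from $\cU$, then $I(\Phi,x)>2^{\ell-1}$ with probability at least
$1-1/n$.

\vskip 1mm\noindent\emph{Clashes are not too likely.}
Say that $(\Phi,x,h)$ has a \emph{clash} if $W(x,h[x])$ has the same name
as a blocker, or as $W(x',h[x'])$ for some $x'\neq x$. Fix $\Phi$ and $x$
with $I(\Phi,x)>2^{\ell-1}$, and let $h$ be uniform. Call a name
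\emph{crowded} if it belongs to a blocker or to more than $2^{2m}$
candidates. The number of crowded names is at most
\[ 2^n(2^m+2\ell|Q|)+2^{m+\ell}/2^{2m}=o(2^\ell). \]
Since $h[x]$ is uniform, the name of $W(x,h[x])$ is not crowded with
probability at least $1/2-o(1)$. Condition on such a value of $h[x]$. Any
$x'\ne x$ has at least $3m$ cells which are not cells of $x$. So each of
the at most $2^{2m}$ candidates $W(x',v')$ with this name and $x'\ne x$
has $v'=h[x']$ with probability at most $2^{-3m}$. The conditional
probability of a clash is therefore at most $2^{-m}$.

Hence, when $x$ and all formulas of $\Phi$ come from $\cU$, a clash has
probability at most $1/2+o(1)$. For fixed $h$, a polynomial-size
non-deterministic circuit recognizes clashes. By $(*)$, the bound
$1/2+o(1)$ still holds when the formulas selected by $h$ come from $\cZ$
instead. So we can fix $h$ and $\Phi$ such that exactly the selected
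formulas are unsatisfiable, and $x\sim\cU$ has a clash with probability at
most $2/3$.

\vskip 1mm\noindent\emph{The contradiction.}
The minimal models of this $s_\Phi$ are the blockers and the candidates
$W(x',h[x'])$ with $x'\in Z_n$. Let $C$ accept $x$ if the name of
$W(x,h[x])$ is a model of the $\exists$PF formula $f(s_\Phi)$. This is a
non-deterministic circuit of polynomial size, and it accepts all of $Z_n$.
If it accepts some $x\in U_n$, then by surjectivity the name of
$W(x,h[x])$ is the name of a minimal model, so there is a clash. Thus $C$
accepts $x\sim\cU$ with probability at most $2/3$. This contradicts
Lemma~\ref{l-hide}(2).
\end{proof}

\section{Conclusion and Future Work}

Poly-time renaming of models gives linear equations and OBDDs small DNFs.
If $\NP\not\subseteq\Ppoly$, it does not let PF compile into any of the
systems of Theorem~\ref{t-main}, and for reducing PF to a Boolean
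constraint language polynomial space is no more useful than polynomial
time. If $\NP\not\subseteq\coNPpoly$, the cost of the compilation is
nearly exponential.

Three questions remain open. The assumption $\NP\not\subseteq\Ppoly$ is
necessary for Theorem~\ref{t-free}(1), but for Theorem~\ref{t-main}(1) we
only know that $\#\mathrm{P}\not\subseteq\mathrm{FP}$ is necessary. We do
not know whether Theorem~\ref{t-main} holds for CNFs given by all their
prime implicates. Finally, we do not know whether Theorems~\ref{t-main}
and \ref{t-min}(2) survive if $g$ may also read $f(t)$.

\end{document}
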